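# Existence of equilibrium for countable games in choice form: acyclicity over a field is the exact topological condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which topological assumptions on metrizable choice sets can replace convexity in games in choice form. The games have at most countably many players, compact convex strategy sets in Hausdorff locally convex spaces, and closed choice profiles. A choice set may be empty. We prove that an equilibrium in choice exists whenever all nonempty choice sets are acyclic over one field. Conversely, let $\mathcal K$ be any class of nonempty compact metrizable spaces that is invariant under homeomorphisms and contains the convex ones. If no single field makes all its members acyclic, then some game on Hilbert cubes, with countably many players and all nonempty choice sets in $\mathcal K$, has no equilibrium in choice. This converse fails if only finite games, or only nonempty choice sets, are allowed. We give applications to abstract economies and to systems of vector quasi-equilibrium problems.

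## 1 Introduction and Preliminaries

Most existence theorems for noncooperative equilibrium restrict the geometry of the set from which a player is willing to choose. Nash [16] worked with convex sets of best replies. Debreu [6] allowed contractible ones, relying on the fixed point theorems of Eilenberg and Montgomery [8] and of Begle [1] for correspondences with acyclic values. See [9] for that theory and [2] for a recent application to generalized games.

Acyclicity is not the only sufficient condition known. O'Neill [17] and Connelly [5] admit certain non-acyclic values, under extra assumptions on continuity or on the dimension of the exceptional set. The underlying Vietoris–Begle theorem also has versions for generalized cohomology theories [7].

Games in choice form, introduced by Stefanescu, Ferrara and Stefanescu [21], are a natural setting in which to ask how far one can go, because the choice sets are their primitive data. Their equilibrium concept also covers players who have no acceptable strategy: such players are not required to move. Patriche [18], [19] gave existence theorems for these games. In [19] she applied them to the abstract economies of Kim and Tan [12] and to the systems of Lin, Chen and Ansari [14]. She places convexity on the sets of acceptable strategies, and assumes nothing about the shape of the preferred sets.

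Our purpose is to find every topological condition that can take the place of this convexity. For closed games with countably many players and metrizable choice sets, the answer is acyclicity over a common field. Hence there is exactly one maximal existence theorem for each characteristic.

The sufficiency is classical when no choice set is empty. With empty choice sets the equilibrium set need not be closed, so the usual limit arguments fail. The necessity is the main result. It starts from arbitrarily prescribed compact metrizable spaces, possibly of infinite dimension, and builds a game out of copies of them. We know of no published result of this kind.

For the converse, we use empty choice sets to switch subgames on and off. The subgames are constructed with the nilpotence and periodicity theorems of Hopkins and Smith [10]. We borrow three further ideas:

- induction on chromatic type through self-maps, as in Ravenel [20];
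- the compacta of Kahn [11] and Taylor's cell-like map [22];
- the replacement of cell-like fibres by cubes, for which see Kozlowski, van Mill and Walsh [13].

We now fix notation and state the results that we quote.

A *compactum* is a compact metrizable space, and $Q=[-1,1]^{\mathbb N}$ is the Hilbert cube. A *finite complex* is a nonempty finite CW complex. We write $Z*Y$ for the join, $CZ$ for the cone, and $\Sigma Z$ for the unreduced suspension, with points $[z,t]$, $-1\le t\le1$. Cohomology is Čech cohomology, and $H_c^*$ denotes compact supports. For a field $\mathbb F$, a compact Hausdorff space is *$\mathbb F$-acyclic* if it is nonempty and its reduced cohomology with coefficients in $\mathbb F$ vanishes.

**Lemma 1** (Vietoris–Begle; see [3]). *A proper surjection of locally compact Hausdorff spaces with $\mathbb F$-acyclic fibres induces an isomorphism on $H_c^*(\,\cdot\,;\mathbb F)$.*

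We use elementary shape theory [15]. Every nonempty compactum $L$ is the limit of an inverse sequence of finite complexes $L_k$. A *shape morphism* $Z\to L$ is a compatible sequence of homotopy classes $Z\to L_k$. If $L$ lies in a compact convex subset of $Q$, a decreasing base of open neighbourhoods of $L$ may replace the $L_k$. Shape morphisms into a finite complex are homotopy classes of maps. Collapsing a closed contractible subset is a shape equivalence. A limit of finite complexes with null-homotopic bonding maps has *trivial shape*, that is, the shape of a point.

**Lemma 2** (Chapman [4]). *If $A\subset(-1,1)^{\mathbb N}$ is a compactum of trivial shape, then $Q\setminus A$ is homeomorphic to $Q\setminus\{0\}$. Consequently $Q/A$ is homeomorphic to $Q$.*

For a prime $p$, let $K(l)$ denote Morava K-theory. Here $K(0)$ is rational homology and $K(\infty)$ is homology mod $p$.

**Lemma 3** (Hopkins and Smith [10, Theorems 3 and 9]).

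*a) Let $u$ be a map from a finite spectrum to a $p$-local spectrum. If $K(l)_*u=0$ for all $0\le l\le\infty$, then some smash power of $u$ is null.*

*b) Let $n\ge1$, and let $F$ be a finite $p$-local spectrum with $K(n-1)_*F=0$ and $K(n)_*F\ne0$. For some $d>0$ there is a map $\Sigma^dF\to F$ inducing an isomorphism on $K(n)_*$.*

Section 2 states the results on games and abstract economies, Section 3 treats vector quasi-equilibrium problems, and Section 4 concludes. The proofs are in the Appendix.

## 2 Equilibrium results

Let $N$ be a set of players with strategy sets $X_i$. Put $X=\prod_{i\in N}X_i$ and $X_{-i}=\prod_{j\ne i}X_j$.

**Definition 1.** A *game in choice form* is a family $(X_i,\mathcal C_i)_{i\in N}$ with $\mathcal C_i\subset X$. The *choice sets* of player $i$ are the sections
$$\mathcal C_i(x_{-i})=\{x_i\in X_i:(x_{-i},x_i)\in\mathcal C_i\}.$$
The game is *closed* if every $\mathcal C_i$ is closed. It is *countable* if $N$ is finite or countably infinite.

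**Definition 2.** A point $x^*\in X$ is an *equilibrium in choice* if $x^*\in\mathcal C_i$ for every $i$ with $\mathcal C_i(x^*_{-i})\ne\emptyset$. It is a *strong equilibrium in choice* if $x^*\in\bigcap_i\mathcal C_i$.

The generalized games of [19] are included by giving player $i$ the strategy set $X_i\times X_i$. The sets $\mathcal C_i$ are usually required to be nonempty. This makes no difference here: replacing an empty $\mathcal C_i$ by $X_{-i}\times\{c\}$, with $c\in X_i$, creates no new equilibrium.

We begin with existence.

**Theorem 1.** *Let $(X_i,\mathcal C_i)_{i\in N}$ be a countable game in choice form and let $\mathbb F$ be a field. Suppose that, for every $i\in N$:*

*a) $X_i$ is a nonempty compact convex subset of a Hausdorff locally convex space;*

*b) $\mathcal C_i$ is closed;*

*c) every choice set $\mathcal C_i(x_{-i})$ is empty or $\mathbb F$-acyclic.*

*Then the game has an equilibrium in choice.*

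To state the converse, we must say what a topological weakening of convexity is.

**Definition 3.** A *topological class* is a class $\mathcal K$ of nonempty compacta that is invariant under homeomorphisms and contains every nonempty compact convex subset of $Q$. A *$\mathcal K$-game* is a closed game in choice form that satisfies a) of Theorem 1 and whose nonempty choice sets belong to $\mathcal K$.

We do not assume that $\mathcal K$ is invariant under homotopy equivalence, closed under products, or described by algebraic invariants. The following is our main result.

**Theorem 2.** *For a topological class $\mathcal K$, the following are equivalent:*

*a) every countable $\mathcal K$-game has an equilibrium in choice;*

*b) every countable $\mathcal K$-game whose strategy sets all equal $Q$ has an equilibrium in choice;*

*c) there is a field $\mathbb F$ such that every member of $\mathcal K$ is $\mathbb F$-acyclic.*

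**Remark 1.** Acyclicity over $\mathbb F$ depends only on the characteristic. The Moore space $S^1\cup_pe^2$ is acyclic exactly in the characteristics other than $p$. The $p$-adic solenoid is acyclic exactly in characteristic $p$. So the maximal topological classes satisfying a) are the class of $\mathbb Q$-acyclic compacta and, for each prime $p$, the class of $\mathbb F_p$-acyclic compacta.

The next result shows that the necessity in Theorem 2 requires both infinitely many players and empty choice sets.

**Theorem 3.** *Let $\mathcal K_0$ be the smallest topological class containing the real projective plane and the dyadic solenoid. Then:*

*a) every $\mathcal K_0$-game with finitely many players has an equilibrium in choice;*

*b) every $\mathcal K_0$-game without empty choice sets has a strong equilibrium in choice, for any set of players;*

*c) some countable $\mathcal K_0$-game has no equilibrium in choice.*

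We turn to generalized abstract economies $(X_i,A_i,F_i,P_i)_{i\in N}$, in the form used in [19]. Here $A_i,F_i:X_{-i}\to2^{X_i}$ are constraints and $P_i:X\times X\to2^{X_i}$ is a preference correspondence. A bar over a correspondence denotes closure of its graph. Define
$$M_i(x_{-i},y_{-i})=\{(x_i,y_i)\in\overline A_i(x_{-i})\times\overline F_i(y_{-i}):A_i(x_{-i})\cap P_i(x,y)=\emptyset\}.$$
An *equilibrium* is a pair $(x,y)$ with $(x_i,y_i)\in M_i(x_{-i},y_{-i})$ for all $i$.

**Theorem 4.** *Let $N$ be countable and let $\mathbb F$ be a field. Suppose that, for every $i\in N$:*

*a) $X_i$ is a nonempty compact convex subset of a Hausdorff locally convex space;*

*b) $A_i$ is lower semicontinuous and $P_i$ has an open graph;*

*c) every set $M_i(x_{-i},y_{-i})$ is empty or $\mathbb F$-acyclic.*

*Then there is a pair $(x^*,y^*)$ such that $(x_i^*,y_i^*)\in M_i(x^*_{-i},y^*_{-i})$ whenever this set is nonempty. If none of the sets in c) is empty, this pair is an equilibrium.*

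## 3 Systems of vector quasi-equilibrium problems

Let $N$ be countable, and let $X_i,A_i,F_i$ be as above, with $X_i$ satisfying a) of Theorem 4 and $A_i$ lower semicontinuous. Let $Y_i$ be a topological vector space and $f_i:X\times X\times X_i\to2^{Y_i}$ a correspondence. Let $C_i:X_{-i}\to2^{Y_i}$ have convex cones as values. The four systems of [19] use the relations

- (I) $f_i(x,y,u_i)\subset C_i(x_{-i})$;
- (II) $f_i(x,y,u_i)\cap C_i(x_{-i})\ne\emptyset$;
- (III) $f_i(x,y,u_i)\subset Y_i\setminus(-\operatorname{int}C_i(x_{-i}))$;
- (IV) $f_i(x,y,u_i)\cap(Y_i\setminus\operatorname{int}C_i(x_{-i}))\ne\emptyset$.

In each case, let $D_i(x_{-i})$ be the set with which $f_i(x,y,u_i)$ is compared. We call the system *regular* if, for every $i$:

- $D_i$ has a closed graph;
- in types (I) and (III), $f_i$ is lower semicontinuous;
- in types (II) and (IV), $f_i$ is upper semicontinuous with compact values.

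The *individual solution set* $S_i(x_{-i},y_{-i})$ consists of those $(x_i,y_i)\in\overline A_i(x_{-i})\times\overline F_i(y_{-i})$ for which the relation holds for all $u_i\in A_i(x_{-i})$. A *solution in choice* is a pair $(x,y)$ with $(x_i,y_i)\in S_i(x_{-i},y_{-i})$ whenever this set is nonempty. When all individual problems are solvable, it is a solution in the usual sense.

**Theorem 5.** *Fix one of the types (I)–(IV) and a topological class $\mathcal K$. The following are equivalent:*

*a) every countable regular system of this type whose nonempty individual solution sets belong to $\mathcal K$ has a solution in choice;*

*b) all members of $\mathcal K$ are acyclic over one field.*

## 4 Concluding remarks

For closed countable games in choice form with metrizable choice sets, acyclicity over a field is the exact topological substitute for convexity. In particular, no condition taken from K-theory or another generalized cohomology theory gives a larger class. The same boundary governs the four systems of Section 3.

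Theorem 1 needs no metrizability, while the converse is proved for classes of metrizable sets. We make no claim about uncountably many players with empty choice sets.

## 5 Appendix

### Proof of Theorem 1

Number the players $1,2,\dots$. Using continuous linear functionals, regard $X_i$ as a compact convex subset of $[-1,1]^{I_i}$, where the sets $I_i$ are disjoint. For $\Lambda\subset\bigcup I_i$, put $\Lambda_i=\Lambda\cap I_i$ and let $x|\Lambda$ denote restriction. For finite $\Lambda$, let $d_\Lambda$ be the maximum distance in the coordinates of $\Lambda$.

Put $J=(-2,2)$. For finite $\Delta$, let $\iota$ denote the standard generator of $H_c^{|\Delta|}(J^\Delta)$, with new coordinates always listed last. Coefficients are in $\mathbb F$. Let $W_i\subset X_{-i}$ be the projection of $\mathcal C_i$, which is closed.

*Step 1. Tubes.* Fix $i$ and a finite set $\Delta\subset I_i$. A *tube* is an open set $O\subset X_{-i}\times J^\Delta$ that contains $(x_{-i},x_i|\Delta)$ for every $x\in\mathcal C_i$. Let $O_W$ be its part over $W_i$, and put
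$$\widetilde O=\{(x,y)\in\mathcal C_i\times J^\Delta:(x_{-i},y)\in O\}.$$
The projection $\gamma:\widetilde O\to O_W$ is proper, and its fibres are nonempty choice sets. By Lemma 1, $\gamma^*$ is an isomorphism.

For small $\delta>0$, the set $\widetilde O$ contains the open set
$$\{(x,y):d_\Delta(x_i,y)<\delta\}\cong\mathcal C_i\times J^\Delta.$$
The class $1\times\iota$ extends from it to a class $\omega\in H_c^{|\Delta|}(\widetilde O)$, independent of $\delta$. Define $\tau(O)\in H_c^{|\Delta|}(O_W)$ by $\gamma^*\tau(O)=\omega$. Then:

- if $O'\subset O$ are tubes, $\tau(O')$ extends to $\tau(O)$;
- if $\Delta\subset\Delta'$, then $\tau(O\times J^{\Delta'\setminus\Delta})=\tau(O)\times\iota$.

For the second property, slide the centres of the small intervals in the new coordinates to $0$.

Call $O$ *essential* if some $\theta\in H_c^{|\Delta|}(O)$ restricts to $\tau(O)$ and extends to $1\times\iota$ on $X_{-i}\times J^\Delta$. For $\Delta=\emptyset$, the tube $X_{-i}$ is essential. If $O$ is essential, so is $O\times J^{\Delta'\setminus\Delta}$.

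*Step 2. Shrinking a tube.* Let $G\subset O$ be tubes, with $O$ essential. We claim that there are an open set $V\supset W_i$ and an essential tube $O'\subset O$ whose part over $V$ lies in $G$.

Put $U=O\setminus O_W$, $\Omega=G\cup U$ and $q=|\Delta|$. Compare the exact sequence
$$H_c^q(U)\to H_c^q(\Omega)\to H_c^q(G_W)\to H_c^{q+1}(U)$$
with the corresponding sequence for $U$, $O$ and $O_W$. The class $\tau(G)$ extends to the restriction of $\theta$, so its coboundary vanishes. Lift it to $H_c^q(\Omega)$ and correct the lift by an element of $H_c^q(U)$. This gives $\theta'\in H_c^q(\Omega)$ that restricts to $\tau(G)$ and extends to $\theta$.

As $V$ runs over the open neighbourhoods of $W_i$, the set $\Omega$ is the directed union of the tubes
$$G\cup\bigl(O\setminus(\overline V\times J^\Delta)\bigr).$$
Hence $\theta'$ comes from one of these tubes, and we take it as $O'$.

*Step 3. A recursion.* We choose finite sets $\emptyset=\Lambda^1\subset\Lambda^2\subset\cdots$. For players $i\le m$, we also choose essential tubes $O_i^m\subset X_{-i}\times J^{\Lambda_i^m}$ and open sets $V_i^m\supset W_i$. We require that $O_i^{m+1}$ project into $O_i^m$, and that:

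1. every point of $O_i^m$ over $V_i^m$ is at $d_{\Lambda^m}$-distance less than $1/m$ from a point of $\mathcal C_i$;
2. every point of $X_{-i}$ that agrees on $\Lambda^{m+1}\setminus I_i$ with a point of $W_i$ lies in $V_i^m$;
3. if $S$ is a set of players $i\le m$, and $x\in X$ agrees on $\Lambda^{m+1}$ with some point of $\mathcal C_i$ for each $i\in S$, then $x$ is at $d_{\Lambda^m}$-distance less than $1/m$ from a point of $\bigcap_{i\in S}\mathcal C_i$.

Given $\Lambda^m$, Steps 1 and 2 provide $O_i^m$ and $V_i^m$ satisfying (1). For a closed set $A$ and finite $\Lambda$, the points that agree on $\Lambda$ with a point of $A$ form a closed set. These sets decrease to $A$ as $\Lambda$ grows. By compactness, a sufficiently large finite $\Lambda^{m+1}$ satisfies (2) and (3).

*Step 4. Intersecting the tubes.* Let $\Lambda=\bigcup_m\Lambda^m$, a countable set. The projection $X_i|\Lambda_i$ is a compact convex subset of the metrizable cube $\overline J^{\Lambda_i}$, so there is a retraction $r_i$ onto it. A partition of unity gives continuous maps $\sigma_i^m:\overline J^{\Lambda_i}\to X_i$ that are within $1/m$ of $r_i$ in the coordinates $\Lambda_i^m$. Let $\sigma^m:\overline J^\Lambda\to X$ be their product.

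Let $B\subset\overline J^\Lambda$ be the finite-dimensional cube with coordinates $\bigcup_{i\le m}\Lambda_i^m$, all other coordinates being zero. For $i\le m$, put
$$U_i=\{y\in B:(\sigma^m(y)_{-i},\,y|\Lambda_i^m)\in O_i^m\}.$$
The class $\theta$ of $O_i^m$ pulls back to $H^*(B,B\setminus U_i)$. Its image relative to the faces in the directions $\Lambda_i^m$ is the generator belonging to those directions. The cup product of these classes therefore maps to a generator of $H^{\dim B}(B,\partial B)$. Hence there is a point $y^m\in\bigcap_{i\le m}U_i$.

*Step 5. The limit.* Let $(x,y)$ be a cluster point of $(\sigma^m(y^m),y^m)$. Then $x|\Lambda_i=r_i(y_i)$, and $(x_{-i},y|\Lambda_i^m)$ lies in the closure of $O_i^m$ for every $m\ge i$. Define
$$S=\{i:x_{-i}\in V_i^m\text{ for all }m\ge i\}.$$

Let $i\in S$. By (1), the openness of $V_i^m$ and compactness, some point of $\mathcal C_i$ agrees with $(x_{-i},y_i)$ on $\Lambda$. In particular $y_i\in X_i|\Lambda_i$, so $y_i=r_i(y_i)=x|\Lambda_i$. That point of $\mathcal C_i$ thus agrees with $x$ on $\Lambda$.

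By (3) and compactness, there is $x^*\in\bigcap_{i\in S}\mathcal C_i$ with $x^*|\Lambda=x|\Lambda$. If $i\notin S$, then (2) gives $x^*_{-i}\notin W_i$. So $x^*$ is an equilibrium in choice. ∎

### Proof of Theorem 2

Theorem 1 gives c) ⇒ a), and a) ⇒ b) is immediate. Assume that b) holds and c) fails. Then, for each prime field, some member of $\mathcal K$ is not acyclic over it. We derive a contradiction. Lemmas 4–8 turn homotopy-theoretic constructions into games, and Steps 1–3 apply them.

A *game over* a compactum $Z$ consists of a nonempty countable set $J$ of players and closed sets $\mathcal C_j\subset Z\times Q^J$, $j\in J$, which define a $\mathcal K$-game for every $z\in Z$. We call $(z,x)$ an equilibrium if $x$ is an equilibrium in choice of the game at $z$.

A continuous map of compacta $f:E\to Z$ is *enforceable* if there are:

- a game over $Z$;
- a closed set $R\subset Z\times Q^J$ containing all its equilibria;
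- a continuous map $\varphi:R\to E$ with $f\varphi(z,x)=z$.

By b), every enforceable map is onto. We shall show that the map from the empty space to a point is enforceable.

**Lemma 4.**

*a) A continuous surjection of compacta with all fibres in $\mathcal K$ is enforceable.*

*b) Pull-backs of enforceable maps are enforceable. If $f\circ f'$ is enforceable, so is $f$.*

*c) Composites of enforceable maps are enforceable. If all maps in $Z_0\leftarrow Z_1\leftarrow\cdots$ are enforceable, so is $\varprojlim Z_k\to Z_0$.*

*d) If $f$ is enforceable, so is $f*\mathrm{id}_Y$ for every nonempty compactum $Y$. Hence suspensions and joins of enforceable maps are enforceable.*

*Proof.* For a), embed $E$ in $Q$ and use one player with choice set $f^{-1}(z)$. For b), substitute the new parameter into the game, or compose $\varphi$ with $f'$.

For c), let $(J_k,R_k,\varphi_k)$ enforce $Z_{k+1}\to Z_k$, with disjoint sets $J_k$. Given $z_0$ and strategies $x^k\in Q^{J_k}$, put $z_{k+1}=\varphi_k(z_k,x^k)$ whenever $z_k$ is defined and $(z_k,x^k)\in R_k$. Thus $z_k$ is a continuous function of $(z_0,x^0,\dots,x^{k-1})$ with closed domain. The players of $J_k$ play their game at $z_k$ when it is defined, and have empty choice sets otherwise. This is a game over $Z_0$. By induction, all $z_k$ are defined at an equilibrium. Take $R$ to be the closed set on which they are all defined, and $\varphi=(z_k)_k$. Finite composites are treated in the same way.

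For d), write the points of $Z*Y$ as $[z,\lambda,y]$, where $\lambda\in[0,1]$ is the weight of $z$. For $\lambda>0$, let $\rho_\lambda$ divide each coordinate by $\lambda$ and truncate the result to $[-1,1]$. Give player $j$ the choice set $\lambda\,\mathcal C_j(z,\rho_\lambda x_{-j})$ if $\lambda>0$, and $\{0\}$ if $\lambda=0$. These choice sets have closed graph. At an equilibrium with $\lambda>0$, the pair $(z,\rho_\lambda x)$ is an equilibrium of the original game. On the closed set where $\lambda=0$ or $(z,\rho_\lambda x)\in R$, use the continuous map $[\varphi(z,\rho_\lambda x),\lambda,y]$, which equals $y$ when $\lambda=0$. ∎

Call a map $\xi:Z\to S^m$ *removable* if, for some $j\ge0$, there is an enforceable $f:E\to\Sigma^jZ$ such that $(\Sigma^j\xi)f$ is null-homotopic. This depends only on the homotopy class of $\xi$. Lemma 4 gives the following rules:

- If $\xi$ is removable, so is every composite $\xi h$, with the same $j$.
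- If $\Sigma\xi$ is removable, so is $\xi$.
- If $f$ is enforceable and $\xi f$ is removable, so is $\xi$.

**Lemma 5.** *Let $Z\times S^m=E\cup M$, with $E,M$ closed and $M\ne\emptyset$. If the projection $\xi:M\to S^m$ is removable, then the projection $E\to Z$ is enforceable.*

*Proof.* We use induction on the number $j$ in the definition of removability.

Let $j=0$. Let $(J,R,\varphi)$ enforce a map $f:M'\to M$ with $\xi f$ null-homotopic. Choose $H:M'\times[\frac12,1]\to S^m$ such that $H(\cdot,\frac12)$ is a constant $e$ and $H(\cdot,1)=\xi f$. Place the Euclidean unit ball $D=D^{m+1}$ in $Q$, and choose a retraction $\rho:Q\to D$.

Add two players, whose strategies are denoted by $v$ and $y$. Write $\hat y=y/|y|$. The choice sets are as follows, and are empty in all cases not listed.

- The player choosing $y$ has choice set $\{\rho(v)\}$.
- If $y\in D$, $|y|\ge\frac12$ and $(z,\hat y)\in M$, the players in $J$ play their game at $(z,\hat y)$.
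- If $y\in D$ and $|y|\le\frac12$, the player choosing $v$ has choice set $\{-e\}$.
- If $y\in D$, $|y|\ge\frac12$ and $(z,\hat y,x_J)\in R$, that player has choice set $\{-H(\varphi(z,\hat y,x_J),|y|)\}$.

The last two rules agree on their overlap, and all graphs are closed.

At an equilibrium, $y=\rho(v)$. Suppose the choice set for $v$ were nonempty. Then $v\in S^m$, so $y=v$ and $|y|=1$. The last rule would give $v=-y$, which is impossible. So this choice set is empty. It follows that $|y|>\frac12$ and $(z,\hat y,x_J)\notin R$. Since $R$ contains all equilibria of the subgame, $(z,\hat y)\notin M$.

All equilibria therefore lie in the closed set where $y\in D$, $|y|\ge\frac12$ and $(z,\hat y)\in E$. On this set we use the map $(z,\hat y)$.

Now let $j>0$. Cover $Z\times\Sigma S^m$ by the closed sets
$$E_1=\{(z,[s,t]):|t|\le\tfrac12,\ (z,s)\in E\},$$
$$M_1=\{(z,[s,t]):|t|\ge\tfrac12\ \text{or}\ (z,s)\in M\}.$$
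Doubling $t$ and truncating it to $[-1,1]$ defines a map $h:M_1\to\Sigma M$. The projection $M_1\to\Sigma S^m$ is homotopic to $(\Sigma\xi)h$, so it is removable with $j-1$ suspensions. By induction, $E_1\to Z$ is enforceable. This map factors through $E\to Z$. ∎

A compactum $L$ is *two-stage* if there is a continuous surjection $\lambda:L\to P$, with all fibres in $\mathcal K$, onto a nonempty compact convex set $P\subset Q$.

**Lemma 6.** *Let $g:Z\to L$ be a shape morphism from a nonempty compactum to a two-stage compactum. There is an enforceable $f:E\to\Sigma Z$ such that $\Sigma(hg)\circ f$ is null-homotopic for every map $h$ from $L$ to a finite complex. In particular, a map to a sphere is removable if some suspension of it factors, in the shape category, through a two-stage compactum.*

*Proof.* Embed $L$ in $P\times Q$ with first coordinate $\lambda$. Represent $g$ by maps into a decreasing base of neighbourhoods of $L$, and concatenate homotopies between consecutive maps. This gives $G:Z\times[0,1)\to P\times Q$, where $G_t$ approaches $L$ uniformly as $t\to1$. Extend $G$ linearly to $-1\le t\le0$, so that $G_{-1}$ is constant.

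Let $E\subset\Sigma Z\times P\times Q$ be the union of the graph of $G$ and a copy of $L$ over the pole $t=1$. This set is compact. Let $E_0$ be its projection to $\Sigma Z\times P$. The fibres of $E_0\to\Sigma Z$ are points or $P$. The fibres of $E\to E_0$ are points or fibres of $\lambda$. So $f:E\to\Sigma Z$ is enforceable.

Given $h:L\to B$, extend it to a neighbourhood of $L$. Choose $t_0\in[0,1)$ so that this neighbourhood contains the image of $G_t$ for all $t\ge t_0$, and $hG_{t_0}$ represents $hg$. Define a map $E\to CB$ as follows. For $t\ge t_0$, apply $h$ to the coordinate in $P\times Q$, landing in the base of the cone. For $t\le t_0$, use the cone on $hG_{t_0}$, with vertex at $t=-1$.

The composite $E\to CB\to CB/B=\Sigma B$ is null-homotopic. Reparametrizing $t$ shows that it is homotopic to $\Sigma(hg)\circ f$. ∎

For a prime $p$ and $n\ge1$, let $\mathcal F(p,n)$ be the class of finite complexes whose reduced integral homology is a finite $p$-group and whose reduced $K(l)$-homology vanishes for $1\le l<n$. This class is preserved by suspension and by smash products with finite complexes. Consider the assertion

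> $\mathbf R(p,n)$: every map from a member of $\mathcal F(p,n)$ to a sphere is removable.

Call a map $a:Y'\to Y$ of finite complexes *liftable* if some enforceable map $E\to Y$ factors through $a$ up to homotopy.

**Lemma 7.** *Assume $\mathbf R(p,n)$. Suppose that $a:Y'\to Y$ extends to a homotopy equivalence $Y'\cup_bCL\to Y$, where $L\in\mathcal F(p,n)$ and $b:L\to Y'$. Then $a$ and all its suspensions are liftable.*

*Proof.* The hypothesis passes to suspensions, so we treat $a$ only. We may take $L$ to be a polyhedron in $\mathbb R^m=S^m\setminus\{\infty\}$. Choose a regular neighbourhood $U$ of $L$ and a retraction $r:U\to L$. Choose $\varepsilon>0$ so that the closed $\varepsilon$-neighbourhood of $L$ lies in $\operatorname{int}U$. Put $V=S^m\setminus\operatorname{int}U$, with base point $\infty$.

Let $C_-$ and $C_+$ be the halves $t\le0$ and $t\ge0$ of $\Sigma L$. Define subsets of $\Sigma L\times S^m$ by
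$$E_-=\{([\ell,t],y):t\le0,\ |y-(1+t)\ell|\le\varepsilon\},\qquad E_+=C_+\times U,$$
$$M_-=\{([\ell,t],y):t\le0,\ |y-(1+t)\ell|\ge\varepsilon\},\qquad M_+=C_+\times V,$$
where $y=\infty$ is allowed in $M_-$. The closed sets $E=E_-\cup E_+$ and $M=M_-\cup M_+$ cover $\Sigma L\times S^m$.

The set $A=M_-\cup(C_+\times\{\infty\})$ contracts fibrewise to $\Sigma L\times\{\infty\}$. By Borsuk's homotopy extension theorem, the projection $M\to S^m$ factors up to homotopy through
$$M/A=(C_+/L)\wedge V\in\mathcal F(p,n).$$
It is therefore removable, and Lemma 5 shows that $E\to\Sigma L$ is enforceable.

Put $Y''=Y'\cup_bCL$, with the cone attached at $t=-1$ and its vertex at $t=1$. Pull $E$ back along $Y''\to Y''/Y'=\Sigma L$. This gives an enforceable $f:E'\to Y''$.

On the pull-back of $E$ to $CL$, define a map $\chi$ into the base $L$ of the cone by
$$\chi=r\bigl(\ell+(1+t)(y-(1+t)\ell)\bigr)\ \text{ on }E_-,\qquad\chi=r(y)\ \text{ on }E_+.$$
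The formulas agree at $t=0$, and $\chi=\ell$ at $t=-1$. Since $CL$ is an absolute retract, $\chi$ is homotopic to the projection onto $CL$, relative to the part over $t=-1$. Hence $f$ is homotopic to a map into $Y'$. Finally, pull $f$ back along a homotopy inverse $Y\to Y''$. ∎

**Lemma 8.** *Let $T$ be the limit of finite complexes $Y_0\leftarrow Y_1\leftarrow\cdots$ with liftable bonding maps, and let $\pi:T\to Y_0$ be the projection. Let $\xi:Y_0\to S^m$. If some suspension of $\xi\pi$ factors in the shape category through a two-stage compactum, then $\xi$ is removable.*

*Proof.* Put $Z_0=Y_0$ and $g_0=\mathrm{id}$. Given $g_k:Z_k\to Y_k$, pull back along $g_k$ an enforceable map over $Y_k$ that factors through $Y_{k+1}$ up to homotopy. We obtain an enforceable $Z_{k+1}\to Z_k$ and a map $g_{k+1}:Z_{k+1}\to Y_{k+1}$ compatible with $g_k$ up to homotopy.

The map $f:\varprojlim Z_k\to Y_0$ is enforceable. The $g_k$ define a shape morphism $g$ into $T$ with $\pi g=f$. By Lemma 6, $\xi f=\xi\pi g$ is removable. Hence so is $\xi$. ∎

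*Step 1. For every prime $p$, the assertion $\mathbf R(p,n)$ holds for some $n$.*

Choose $K\in\mathcal K$ that is not $\mathbb F_p$-acyclic, and let $m$ be least with $\widetilde H^m(K;\mathbb F_p)\ne0$. Choose a base point, and write $K=\varprojlim K_k$ with pointed finite complexes. Let $\mathbb S/p$ be the mod $p$ Moore spectrum.

The Atiyah–Hirzebruch spectral sequences
$$\widetilde H_s(K_k;\pi_t(\mathbb S/p))\Longrightarrow\pi_{s+t}(K_k\wedge\mathbb S/p)$$
lie in the first quadrant and consist of finite groups. Inverse limits of finite groups are exact, so we may pass to the limit in $k$. The group $\varprojlim\widetilde H_s(K_k;\mathbb F_p)$ is dual to $\widetilde H^s(K;\mathbb F_p)$. By induction on the order of the coefficient group, all limiting terms with $s<m$ vanish. Thus the Hurewicz maps give
$$\varprojlim\pi_m(K_k\wedge\mathbb S/p)\cong\varprojlim\widetilde H_m(K_k;\mathbb F_p)\ne0.$$
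Choose a nonzero element. The integral homology of $K_k\wedge\mathbb S/p$ is killed by $p$, so it injects into the mod $p$ homology. For large $k$, our element therefore has nonzero Hurewicz image mod $p$.

Fix $j\ge m+2$. Embed a polyhedral Moore space $Y\simeq S^{j-1}\cup_pe^j$ in a finite-dimensional cube $P$. Then $P/Y\simeq S^j\cup_pe^{j+1}$. By Freudenthal's suspension theorem, our element is represented by a shape morphism
$$g:S^{m+j}\to K\wedge(P/Y),$$
whose $k$-th component is nonzero in mod $p$ cohomology for large $k$.

Embed $K$ in $Q$ with its base point at $0$, and put $\delta(s)=\min\{1,\operatorname{dist}(s,Y)\}$. The compactum
$$L=\{(s,\delta(s)c):s\in P,\ c\in K\}$$
is two-stage. Collapsing $P\times\{0\}$ gives a shape equivalence $L\to K\wedge(P/Y)$. Lemma 6 now gives an enforceable map $f:E\to S^d$, with $d=m+j+1$, that is zero on $H^d(\,\cdot\,;\mathbb F_p)$.

By continuity of Čech cohomology, $f$ factors up to homotopy through a map $f':E'\to S^d$ with the same property, where $E'$ is a finite complex. Choose $n\ge1$ with $2p^n-2>\max\{d,\dim E'\}$. For $l\ge n$, the Atiyah–Hirzebruch spectral sequence naturally identifies $\widetilde K(l)^d$ with $\widetilde H^d(\,\cdot\,;\mathbb F_p)$ on $E'$ and on $S^d$. Hence the Spanier–Whitehead dual $u:\mathbb S\to\Sigma^dDE'$ of $f'$ satisfies $K(l)_*u=0$ for $n\le l\le\infty$.

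Let $F\in\mathcal F(p,n)$, and let $\eta$ be the unit of the ring spectrum $F\wedge DF$. This spectrum is $p$-local and is $K(l)$-acyclic for $0\le l<n$. By Lemma 3 a), $(u\wedge\eta)^{\wedge r}=0$ for some $r$. Multiplying in the ring gives $u^{\wedge r}\wedge\eta=0$. By duality, $(f')^{\wedge r}\wedge\mathrm{id}_F$ is stably null.

For finite complexes, the join is naturally equivalent to the suspended smash product. So some suspension of
$$f*\cdots*f*\mathrm{id}_F:\ E*\cdots*E*F\longrightarrow\Sigma^{r(d+1)}F$$
is null-homotopic. It is enforceable by Lemma 4. Every map from $F$ to a sphere is therefore removable.

*Step 2. For $n\ge1$, the assertion $\mathbf R(p,n+1)$ implies $\mathbf R(p,n)$.*

Let $F\in\mathcal F(p,n)\setminus\mathcal F(p,n+1)$ and $\xi:F\to S^m$. We may replace $F$ and $\xi$ by suspensions. Lemma 3 b) gives a stable self-map of $F$ whose fibre has $p$-torsion homology and is $K(l)$-acyclic for $l\le n$. After enough suspensions, its cofibre sequence is realized by spaces. We thus obtain a map
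$$a:\Sigma^dF\to F,\qquad d>0,$$
that extends to a homotopy equivalence $\Sigma^dF\cup CL\to F$ with $L\in\mathcal F(p,n+1)$. By Lemma 7, all bonding maps in
$$T=\varprojlim\bigl(F\xleftarrow{\,a\,}\Sigma^dF\xleftarrow{\Sigma^da}\Sigma^{2d}F\leftarrow\cdots\bigr)$$
are liftable. By Lemma 8, it suffices to show that $\Sigma T$ has the shape of a two-stage compactum.

We follow Taylor's construction. For a compactum $Z\subset Q$, use the model
$$\Sigma^rZ=\{(s,(1-|s|_1)z):s\in B_r,\ z\in Z\},\qquad B_r=\{s\in\mathbb R^r:|s|_1\le1\}.\tag{$*$}$$
The map $\Sigma^{kd}a$ preserves the first $kd$ coordinates. These coordinates define a continuous map
$$\lambda:T\to P=\Bigl\{s\in Q:\sum_i|s_i|\le1\Bigr\}.$$
Its fibre $T_s$ is an inverse limit of points and copies of $F$. Each bonding map in this limit is either constant or the restriction of $a$ to a fibre of $\Sigma^dF\to B_d$. Such a fibre contracts in $\Sigma^dF$, by moving its image in $B_d$ to the boundary. So $T_s$ is nonempty and has trivial shape.

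Embed $T$ in $P\times(-1,1)^{\mathbb N}$ with first coordinate $\lambda$. Form the compactum
$$L'=(P\times Q)\cup_\lambda P,$$
in which each $T_s$ is collapsed to a point. The fibres of $L'\to P$ are the spaces $Q/T_s$. They are Hilbert cubes by Lemma 2, so $L'$ is two-stage.

Each of the following maps collapses a closed contractible subset:
$$L'\longrightarrow(P\times Q)/T\longleftarrow(P\times Q)\cup CT\longrightarrow\Sigma T.$$
They are therefore shape equivalences, and Step 2 is proved.

*Step 3. The contradiction.*

By Steps 1 and 2, $\mathbf R(p,1)$ holds for every prime $p$. The cofibre sequence
$$S^1\cup_pe^2\to S^2\xrightarrow{\,p\,}S^2$$
and Lemma 7 show that a map $S^2\to S^2$ of prime degree is liftable. Let $T$ be the limit of a sequence of such maps in which every prime occurs infinitely often. Let $\pi:T\to S^2$ be the first projection. For $q\ge2$ and every simply connected finite complex $B$, there is a natural bijection
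$$[\Sigma^{q-2}T,B]\cong\pi_q(B)\otimes\mathbb Q.$$
For $B=S^q$, the map $\Sigma^{q-2}\pi$ corresponds to the standard generator.

Choose $K=\varprojlim K_k$ in $\mathcal K$ with $\widetilde H^m(K;\mathbb Q)\ne0$ for some $m$. There is an element
$$(\zeta_k)\in\varprojlim\widetilde H_m(K_k;\mathbb Q)$$
with some $\zeta_{k_0}\ne0$. Rational stable cohomotopy of a finite complex is its rational cohomology. So, for some $j\ge m+2$ and $q=m+j$, there is a map $h:\Sigma^jK_{k_0}\to S^q$ that is nonzero on the suspension of $\zeta_{k_0}$. Rescale $(\zeta_k)$ so that this image is the standard generator.

The Hurewicz maps
$$\pi_q(\Sigma^jK_k)\otimes\mathbb Q\to\widetilde H_m(K_k;\mathbb Q)$$
are isomorphisms. Thus $(\zeta_k)$ defines a shape morphism $\Sigma^{q-2}T\to\Sigma^jK$. Its composite with the projection to $\Sigma^jK_{k_0}$ and with $h$ is $\Sigma^{q-2}\pi$. By $(*)$, the compactum $\Sigma^jK$ is two-stage. Lemma 8 shows that the identity of $S^2$ is removable.

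Apply Lemma 5 with $Z$ a point, $M=S^2$ and $E=\emptyset$. The map from the empty space to a point is enforceable. This means that some countable $\mathcal K$-game on Hilbert cubes has no equilibrium in choice, contrary to b). ∎

### Proof of Theorem 3

For a), suppose there are $n$ players. Repeat the proof of Theorem 1 with coefficients $\mathbb Z/2^l$, where $l>4n$.

With these coefficients, convex sets and the dyadic solenoid are acyclic. The reduced cohomology of the projective plane is $\mathbb Z/2$ in degrees $1$ and $2$, and zero otherwise. For the proper map $\gamma$ of Step 1, the fibres are connected. The only possible higher direct images are in degrees $1$ and $2$, and both are killed by $2$. By the Leray spectral sequence, the kernel and cokernel of $\gamma^*$ are killed by $4$.

Choose $\alpha$ with $\gamma^*\alpha=4\omega$, and define $\tau(O)=4\alpha$. This class does not depend on $\alpha$, and it has both properties listed in Step 1. In the definition of an essential tube, replace $1\times\iota$ by $16(1\times\iota)$. Steps 2, 3 and 5 are unchanged. The cup product in Step 4 becomes $16^n$ times a generator, which is nonzero modulo $2^l$. This proves a).

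For b), fix the strategies of all but finitely many players and apply a). The closed sets $\mathcal C_i$ then have the finite intersection property, so they have a common point.

For c), the projective plane is not acyclic in characteristic $2$, and the dyadic solenoid is not acyclic in any other characteristic. Apply Theorem 2. ∎

### Proof of Theorem 4

Suppose that $u\in A_i(x_{-i})\cap P_i(x,y)$. Choose open neighbourhoods $U$ of $(x,y)$ and $V$ of $u$ with $U\times V\subset\operatorname{Gr}P_i$. By lower semicontinuity, $A_i$ meets $V$ at all points near $x_{-i}$. Hence the set where $A_i\cap P_i\ne\emptyset$ is open, as observed in [19].

The graph of $M_i$ is therefore closed. Apply Theorem 1 to the game with strategy sets $X_i\times X_i$ and choice sets $M_i$. ∎

### Proof of Theorem 5

Assume b). Let $P_i(x,y)$ be the set of $u_i\in X_i$ for which the required relation fails. We check that $P_i$ has an open graph.

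In types (I) and (III), failure gives a point $z\in f_i(x,y,u_i)\setminus D_i(x_{-i})$. Some product neighbourhood of $(x_{-i},z)$ misses $\operatorname{Gr}D_i$. By lower semicontinuity of $f_i$, failure persists nearby.

In types (II) and (IV), the compact set $\{x_{-i}\}\times f_i(x,y,u_i)$ has a product neighbourhood missing $\operatorname{Gr}D_i$. Upper semicontinuity gives the same conclusion.

For this abstract economy $M_i=S_i$, so Theorem 4 gives a).

If b) fails, Theorem 2 gives a countable $\mathcal K$-game on Hilbert cubes without equilibrium in choice. We may assume that every $\mathcal C_i$ is nonempty. Fix a compatible metric on $X$, and put
$$A_i\equiv Q,\qquad F_i\equiv\{0\},\qquad Y_i=\mathbb R,\qquad C_i\equiv[0,\infty).$$
Let $f_i(x,y,u_i)=\{-\operatorname{dist}(x,\mathcal C_i)\}$ in types (I)–(III), and $f_i(x,y,u_i)=\{\operatorname{dist}(x,\mathcal C_i)\}$ in type (IV). This system is regular, and
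$$S_i(x_{-i},y_{-i})=\mathcal C_i(x_{-i})\times\{0\}.$$
It has no solution in choice. ∎
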